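# THE ONE-FACTOR FDR–FNR FRONTIER: A SHORT PROOF BY RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petkov determined the limiting optimal trade-off between the false discovery rate and the false non-discovery rate in the equicorrelated Gaussian two-group model. We give a short, self-contained proof of his theorem, including the converse over all randomized procedures, an explicit asymptotically optimal rule with FDR control in every dimension, and the exact endpoint values. The common factor does not change the order of the observations, so it need not be estimated. By the Glivenko–Cantelli theorem, the posterior null probability of a coordinate, given the data and the factor, is uniformly close to a deterministic function of its rank. This one approximation gives both the lower and the upper bound.

*2020 Mathematics Subject Classification.* Primary 62J15; Secondary 62G30.

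*Key words and phrases.* False discovery rate, false non-discovery rate, equicorrelation, ranks.

## 1. Introduction

The false discovery rate (FDR) of Benjamini and Hochberg [1] and the false non-discovery rate (FNR) of Genovese and Wasserman [4] measure the two kinds of error in multiple testing. For independent two-group data, Nie and Wu [7, Theorem 1] found the smallest limiting FNR compatible with a given FDR: it is the convex minorant of the trade-off curve of threshold rules. Petkov [8, Theorem 2.2] proved that the same formula holds for Gaussian data with fixed equicorrelation $\rho$, once the signal $\mu$ is replaced by $\mu/\sqrt{1-\rho}$.

Petkov's proof has two main stages. The first solves the independent problem that arises when the factor is revealed. The second estimates the factor, bounds the number of decisions changed by the estimation error, and controls the effect of those changes on two ratios with random denominators.

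**Contributions and novelty.** The theorem is Petkov's. The contribution here is a proof that is simpler in two respects.

(i) **No factor estimation.** Our rule draws a number $k$ in advance and rejects the $k$ largest observations. Its decisions do not depend on the factor. The estimator, the concentration inequalities, the crossing counts and the ratio perturbation bounds of [8, Section 6] are therefore unnecessary.

(ii) **One lemma for both bounds.** We approximate the sorted posterior probabilities in the supremum norm. An average over any set, however small, inherits this error bound, so small denominators need no special treatment. The resulting Lemma 3.1 applies directly to every procedure in the dependent model. It replaces the reduction between experiments and the separate solution of the independent problem in [8, Sections 3–4].

Apart from elementary analysis and conditioning, the proof uses only the Glivenko–Cantelli theorem. No result from the multiple-testing literature is assumed.

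**Relation to prior work.** Writing both risks as averages of sorted posterior probabilities, indexing the limit curve by the rejected fraction, and convexifying it with one global random choice all come from Nie and Wu [7, Section 2.1, Lemma 7 and Theorem 1]. Earlier optimality results for sorting by posterior probability are due to Sun and Cai [10] and Heller and Rosset [6]. From Petkov [8] we keep two devices: conditioning on the factor, and enforcing the exact FDR level with a coin that cancels all rejections.

The invariance of ranks under a common shift is classical, and labels arranged in the order of their observations are induced order statistics in the sense of Bhattacharya [2]. The closest use of ranks that we know is by Rabinovich, Jordan and Wainwright [9]. They compare top-$K$ procedures with fixed-count proxies, and they treat spiked Gaussian covariances by reduction to independent noise [9, Corollary 3]. That result is a lower bound on rates for top-$K$ rules, in a sparse regime and with a differently normalized FNR. Carpentier, Delattre, Roquain and Verzelen [3] and Ghosh and Chakrabarti [5] handle a common factor under other criteria by estimating it. We know of no earlier proof of Petkov's theorem other than the original.

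## 2. Model, risks, and the frontier theorem

Fix $\pi_1\in(0,1)$, $\mu>0$ and $\rho\in(0,1)$, and put $\pi_0=1-\pi_1$ and $a=\mu/\sqrt{1-\rho}$. The labels $\Theta_1,\Theta_2,\dots\sim\mathrm{Bernoulli}(\pi_1)$ and the variables $Z_0,Z_1,\dots\sim N(0,1)$ are mutually independent. The data are $X=(X_1,\dots,X_n)$, where

$$X_i=\mu\Theta_i+\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Y_i,\qquad Y_i=a\Theta_i+Z_i. \tag{2.1}$$

A *procedure* draws $\delta\in\{0,1\}^n$ from a Markov kernel given $X$, and may use the parameters. It rejects the $R=\sum_i\delta_i$ coordinates with $\delta_i=1$. Its risks $\mathrm{FDR}(\delta)$ and $\mathrm{FNR}(\delta)$ are the expectations of

$$\mathrm{FDP}=\frac{\sum_i\delta_i(1-\Theta_i)}{R\vee1},\qquad \mathrm{FNP}=\frac{\sum_i(1-\delta_i)\Theta_i}{(n-R)\vee1}.$$

Rejecting nothing has risks $(0,\pi_1)$, and rejecting everything has risks $(\pi_0,0)$. Let

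$$\mathrm{OPT}_n(\alpha)=\inf\{\mathrm{FNR}(\delta):\mathrm{FDR}(\delta)\le\alpha\},$$

the infimum being over all procedures in dimension $n$.

Let $\Phi$ be the standard normal distribution function and $\overline\Phi=1-\Phi$. For $t\in\mathbb R$, set

$$
\begin{aligned}
p(t)&=\mathbb P(Y_1\ge t)=\pi_0\overline\Phi(t)+\pi_1\overline\Phi(t-a),\\
q_a(t)&=\mathbb P(\Theta_1=0\mid Y_1\ge t)=\pi_0\overline\Phi(t)/p(t),\\
r_a(t)&=\mathbb P(\Theta_1=1\mid Y_1<t)=\pi_1\Phi(t-a)/(1-p(t)).
\end{aligned}
$$

**Definition 2.1** (Oracle frontier)**.** Let

$$\Gamma_a=\{(q_a(t),r_a(t)):t\in\mathbb R\}\cup\{(0,\pi_1),(\pi_0,0)\},\qquad K_a=\operatorname{conv}(\Gamma_a),$$

and, for $\alpha\in[0,1]$,

$$B_a(\alpha)=\min\{r:(q,r)\in K_a,\ q\le\alpha\}.$$

Section 3.1 shows that $K_a$ is compact, so the minimum is attained.

**Theorem 2.2** (Petkov [8, Theorem 2.2])**.** For every $\alpha\in[0,1]$,

$$\lim_{n\to\infty}\mathrm{OPT}_n(\alpha)=B_a(\alpha).$$

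Explicit procedures $\delta^{(n)}$, which do not observe $Z_0$, satisfy $\mathrm{FDR}(\delta^{(n)})\le\alpha$ for all $n\ge1$ and $\mathrm{FNR}(\delta^{(n)})\to B_a(\alpha)$. In every dimension, $\mathrm{OPT}_n(0)=\pi_1$, and $\mathrm{OPT}_n(\alpha)=0$ for $\alpha\ge\pi_0$.

## 3. The rank approximation

### 3.1. The oracle curve on the uniform scale

The function $p$ extends to a decreasing homeomorphism from $[-\infty,\infty]$ onto $[0,1]$. The variables $U_i=p(Y_i)$ are therefore i.i.d. uniform on $(0,1)$. By Bayes' formula, $\mathbb P(\Theta_i=0\mid U_i)=w(U_i)$, where

$$w(p(t))=\Big[1+\frac{\pi_1}{\pi_0}e^{at-a^2/2}\Big]^{-1}.$$

Thus $w$ is continuous and strictly increasing on the closed interval $[0,1]$, with $w(0)=0$, $w(1)=1$ and $\int_0^1w=\pi_0$. Define continuous functions on $[0,1]$ by

$$A(u)=\int_0^1w(us)\,\mathrm ds,\qquad C(u)=\int_0^1\big[1-w(u+(1-u)s)\big]\,\mathrm ds.$$

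These are the mean of $w$ over $(0,u]$ and the mean of $1-w$ over $(u,1]$. Each is zero when its interval is empty.

For $u=p(t)\in(0,1)$ we have $\{U_1\le u\}=\{Y_1\ge t\}$, so $(A(u),C(u))=(q_a(t),r_a(t))$. The values at $u=0$ and $u=1$ are $(0,\pi_1)$ and $(\pi_0,0)$. Hence $\Gamma_a$ is the image of $[0,1]$ under the continuous map $(A,C)$. Its convex hull is therefore compact, and

$$K_a=\big\{(\mathbb EA(T),\mathbb EC(T)):T\text{ is a random variable with finitely many values in }[0,1]\big\}. \tag{3.1}$$

### 3.2. The risks of an arbitrary procedure

Call $\delta$ a *top rule* if the rejected coordinates are always those of the $R$ largest observations. Ties have probability zero and are broken by index.

**Lemma 3.1** (Rank approximation)**.** There are constants $\varepsilon_n\to0$ such that every procedure in dimension $n$ satisfies

$$\mathrm{FDR}(\delta)\ge\mathbb EA(R/n)-\varepsilon_n,\qquad \mathrm{FNR}(\delta)\ge\mathbb EC(R/n)-\varepsilon_n, \tag{3.2}$$

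and every top rule satisfies

$$|\mathrm{FDR}(\delta)-\mathbb EA(R/n)|\le\varepsilon_n,\qquad |\mathrm{FNR}(\delta)-\mathbb EC(R/n)|\le\varepsilon_n. \tag{3.3}$$

*Proof. Step 1: sorted posteriors.* Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics of $U_1,\dots,U_n$, and let $F_n$ be their empirical distribution function. The Glivenko–Cantelli theorem states that $d_n=\sup_{0\le u\le1}|F_n(u)-u|\to0$ almost surely. Since $F_n(U_{(j)})=j/n$, we have $|U_{(\lceil ns\rceil)}-s|\le d_n+1/n$ for all $s\in(0,1]$. Put

$$w_n(s)=w(U_{(\lceil ns\rceil)}),\qquad e_n=\sup_{0<s\le1}|w_n(s)-w(s)|\le1.$$

Uniform continuity of $w$ gives $e_n\to0$ almost surely. By dominated convergence, $\varepsilon_n:=\mathbb Ee_n\to0$.

*Step 2: risks as averages.* Let $\mathcal F=\sigma(Z_0,U_1,\dots,U_n,\delta)$. Then

$$\mathbb P(\Theta_i=0\mid\mathcal F)=\mathbb P(\Theta_i=0\mid Z_0,U_1,\dots,U_n)=w(U_i). \tag{3.4}$$

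The first equality holds because $\delta$ is drawn from a kernel given $X$, which is a function of $(Z_0,U_1,\dots,U_n)$. The second holds because $Z_0$ and the pairs $(\Theta_j,U_j)$ are mutually independent.

By (2.1), the $X_i$ are in the same order as the $Y_i$. The coordinate with the $j$th largest observation is thus the one with $U_i=U_{(j)}$. Let $D\subseteq(0,1]$ be the union of the intervals $((j-1)/n,j/n]$ over those $j$ for which this coordinate is rejected. Then $D$ has length $u=R/n$, and $D=(0,u]$ for a top rule. Write $D^c=(0,1]\setminus D$, and let $\operatorname{av}_Df$ be the Lebesgue mean of $f$ over $D$, with $\operatorname{av}_\emptyset f=0$. By (3.4),

$$\mathbb E[\mathrm{FDP}\mid\mathcal F]=\operatorname{av}_Dw_n,\qquad \mathbb E[\mathrm{FNP}\mid\mathcal F]=\operatorname{av}_{D^c}(1-w_n). \tag{3.5}$$

Replacing $w_n$ by $w$ changes each mean by at most $e_n$, whatever the set $D$.

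*Step 3: monotonicity.* The increasing function $w$ takes its smallest values on $(0,u]$, and $1-w$ takes its smallest values on $(u,1]$. Since $D$ has length $u$,

$$\operatorname{av}_Dw\ge A(u),\qquad \operatorname{av}_{D^c}(1-w)\ge C(u),$$

with equality when $D=(0,u]$. Taking expectations in (3.5) gives (3.2) and (3.3). □

## 4. The converse for all procedures

**Proposition 4.1** (Lower bound)**.** For every $\alpha\in[0,1]$, $\liminf_n\mathrm{OPT}_n(\alpha)\ge B_a(\alpha)$.

*Proof.* In dimension $n$, choose a procedure with FDR at most $\alpha$ and FNR at most $\mathrm{OPT}_n(\alpha)+1/n$. By (3.1), the point $(x_n,y_n)=(\mathbb EA(R/n),\mathbb EC(R/n))$ lies in $K_a$. By (3.2),

$$x_n\le\alpha+\varepsilon_n,\qquad y_n\le\mathrm{OPT}_n(\alpha)+1/n+\varepsilon_n.$$

By compactness, there is a subsequence along which $\mathrm{OPT}_n(\alpha)$ tends to its lower limit and $(x_n,y_n)$ tends to some $(q,r)\in K_a$. Then $q\le\alpha$, so $B_a(\alpha)\le r\le\liminf_n\mathrm{OPT}_n(\alpha)$. □

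## 5. The calibrated rank procedure

Let $0<\alpha<\pi_0$. By (3.1), there is a random variable $T$ with finitely many values in $[0,1]$ such that

$$\mathbb EA(T)\le\alpha,\qquad \mathbb EC(T)=B_a(\alpha). \tag{5.1}$$

Its law does not depend on $n$.

**Definition 5.1** (Calibrated rank rule)**.** For $n\ge1$, proceed as follows.

(i) Draw $T$ independently of the model, and let $\delta^{\mathrm{top}}$ reject the $\lfloor nT\rfloor$ largest observations.

(ii) Put $\beta_n=\mathrm{FDR}(\delta^{\mathrm{top}})$ and $\gamma_n=\alpha/(\alpha\vee\beta_n)$. Using one further independent coin, let $\delta^{(n)}=\delta^{\mathrm{top}}$ with probability $\gamma_n$, and reject nothing otherwise.

The constant $\beta_n$ is explicit. By (3.5) and the beta density of $U_{(j)}$, it equals $\mathbb Ef_n(\lfloor nT\rfloor)$, where $f_n(0)=0$ and

$$f_n(k)=\frac nk\sum_{j=1}^k\binom{n-1}{j-1}\int_0^1w(s)\,s^{j-1}(1-s)^{n-j}\,\mathrm ds,\qquad 1\le k\le n.$$

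**Proposition 5.2** (Feasibility and optimality)**.** For every $n$, $\mathrm{FDR}(\delta^{(n)})\le\alpha$. Moreover, $\mathrm{FNR}(\delta^{(n)})\to B_a(\alpha)$.

*Proof.* Conditioning on the coin gives

$$\mathrm{FDR}(\delta^{(n)})=\gamma_n\beta_n\le\alpha,\qquad \mathrm{FNR}(\delta^{(n)})=\gamma_n\mathrm{FNR}(\delta^{\mathrm{top}})+(1-\gamma_n)\pi_1.$$

Since $\lfloor nT\rfloor/n\to T$ and $A,C$ are continuous, (3.3) and (5.1) give

$$\beta_n\to\mathbb EA(T)\le\alpha,\qquad \mathrm{FNR}(\delta^{\mathrm{top}})\to B_a(\alpha).$$

The first limit implies $\gamma_n\to1$, and the claim follows. □

## 6. Boundary cases and completion of the proof

**Proposition 6.1** (Endpoint levels)**.** For every $n$, rejecting nothing attains $\mathrm{OPT}_n(0)=\pi_1=B_a(0)$. For $\alpha\ge\pi_0$, rejecting everything attains $\mathrm{OPT}_n(\alpha)=0=B_a(\alpha)$.

*Proof.* Almost surely $w_n>0$ on $(0,1]$. By (3.5), a procedure with zero FDR therefore has $R=0$ almost surely, and its FNR is $\pi_1$. Likewise $A(u)>0$ for $u>0$, so $\mathbb EA(T)=0$ in (3.1) forces $T=0$ almost surely. Hence $B_a(0)=C(0)=\pi_1$.

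If $\alpha\ge\pi_0$, the pair $(\pi_0,0)$ is feasible in both minimization problems, and both objectives are nonnegative. □

*Proof of Theorem 2.2.* For $0<\alpha<\pi_0$, Proposition 5.2 supplies the procedures and shows that $\limsup_n\mathrm{OPT}_n(\alpha)\le B_a(\alpha)$. Proposition 4.1 gives the matching lower bound. Proposition 6.1 covers the remaining levels. □

## 7. Discussion

The way the factor enters (2.1) was used only in Step 2 of Lemma 3.1. That step needs two facts: $X$ is a function of $Y$ and an independent variable, and $X$ is ordered as $Y$ is. Theorem 2.2 therefore holds, with the same proof and the same procedure, whenever $X_i=g(Y_i,\xi)$ with $\xi$ independent of $(\Theta_i,Y_i)_{i\ge1}$ and $g$ measurable and strictly increasing in its first argument. This includes independent data, a common factor with any distribution, and a common positive random scale.

Unequal factor loadings can change the order of the observations, and the argument does not cover them. The further results of [8] on estimated parameters and on separable rules are separate theorems and are not reproved here.

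## AI assistance disclosure

This paper was written by Claude, an AI system made by Anthropic. It has not been refereed.
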